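# Sharp Last-Iterate Rates for Cyclic Proximal Methods and Angle-Bounded Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the last iterate of methods that apply several proximal operations cyclically in a real Hilbert space. We introduce a class of nonlinear averaged operators, closed under composition, whose $N$-th step has length $O(1/N)$ whenever a fixed point exists. An averaged operator belongs to this class exactly when that rate holds uniformly for its compositions with proximal mappings of the doubled space. For consistent split equilibrium problems with monotone angle-bounded bifunctions, we deduce the sharp residual rate $O(N^{-1/2})$ for the proximal method with constant step sizes and inertial terms of size $O(k^{-2})$. For cyclic projections onto $m\ge2$ closed convex sets with a common point within distance one of the start, the worst-case step length and distance to the sets after $N$ cycles have orders exactly $\min\{1,m/N\}$ and $\min\{1,m/\sqrt N\}$. For arbitrary nonempty closed convex sets, the step length is $O(N^{-1/2})$.

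**Keywords:** split equilibrium problems; cyclic projections; last-iterate rate; angle-bounded bifunction; Ritt operator; inertial method

**MSC:** 47H09; 47J25; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The equilibrium problem [1] asks for $x^*\in C$ satisfying
$$f(x^*,y)\ge0,\quad\forall y\in C.$$
Its solution set is written $EP(f,C)$. For monotone $f$, the basic computational tool is the resolvent $J_{\lambda f}$, which sends $x\in H$ to the point $y\in C$ such that
$$\lambda f(y,z)+\langle z-y,y-x\rangle\ge0,\quad\forall z\in C.\tag{1}$$

The split equilibrium problem of He [2] (see also [3]) links two such problems, posed on $C\subset H_1$ and $Q\subset H_2$, through a bounded linear operator $A:H_1\to H_2$:
$$\text{Find }x^*\in\Omega:=EP(f,C)\cap A^{-1}(EP(g,Q)).\tag{2}$$
With constant step sizes, the method proposed in [2] has the form
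$$z_k=J_{\lambda f}x_k,\qquad v_k=J_{\mu g}Az_k,\qquad x_{k+1}=P_C\big(z_k+\eta A^*(v_k-Az_k)\big).\tag{3}$$
Kim and Dinh [4] replaced the resolvents by extragradient steps, and Suantai, Petrot and Khonchaliew [5] added inertia. The experiments in [5] compare methods by counting the iterations needed to make $\|x_{k+1}-x_k\|$ small, but the theorems there give no bound on this count.

The general theory of averaged operators gives $\|x_{N+1}-x_N\|=o(N^{-1/2})$ for (3); see [6]. For the residuals of the two individual problems at the last iterate, this yields only the exponent $1/4$. In comparison, the extragradient method for a single monotone variational inequality has last-iterate exponent $1/2$ [7,8].

The difficulty is that (3) is a cycle of three operators. It is already present in the classical method of cyclic projections onto closed convex sets,
$$x_{k+1}=P_{C_m}\cdots P_{C_1}x_k.\tag{4}$$
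A cycle of one or two proximal mappings is a descent method for a convex function, and its steps are $O(1/N)$ when a fixed point exists [6,9]. This is a discrete form of Brézis' regularizing effect [10]. For $m\ge3$, however, the limit cycles of (4) have no variational characterization [11].

For *subspaces*, spectral theory takes the place of an objective function. The numerical range of a product of orthogonal projections lies in a Stolz domain. The product is therefore a Ritt operator, meaning that its steps are $O(1/N)$ [12,13]. Reich and Zalas [14] deduced that the distances to the subspaces are $o(N^{-1/2})$. For $N\ge m$, their worst-case mean square is known to lie between the orders $m/N$ [15] and $m^2/N$ [16].

Much less is known for $m\ge3$ *convex sets*. If they intersect, the best general exponent that we know for the distances is $1/4$, due to Evron et al. [17]. Without any assumption, Bauschke [18] proved that the steps tend to zero, and Kohlenbach [19] extracted a polynomial rate.

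In this paper, we show that the rates of the linear theory hold for nonlinear problems. The results are as follows.

- Averaged operators satisfying a three-point inequality, which we call *sectorial*, have steps $O(1/N)$ whenever they have a fixed point (Theorem 1). No objective function, smoothness or error bound is needed.
- For an averaged operator, sectoriality is equivalent to a pointwise numerical range condition. It is also equivalent to the stability of the rate $O(1/N)$ under composition with proximal mappings of $H\times H$ (Theorem 2).
- For consistent problems (2) with monotone angle-bounded bifunctions, method (3) has steps $O(1/N)$ and residuals $O(N^{-1/2})$, also with inertial terms of size $O(k^{-2})$ (Theorem 3).
- For (4), the step is at most $m\|x_0-p\|/N$ for any fixed point $p$, and it is always $O(N^{-1/2})$. For intersecting sets, the distances are $O(m/\sqrt N)$ (Theorem 4). The orders $m/N$ and $m/\sqrt N$ are sharp whenever they are below one, which also closes the gap between [15] and [16] (Theorem 5).

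Section 2 defines sectorial operators and develops their calculus. Section 3 proves the upper bounds and the characterization. Section 4 gives the lower-bound examples, and Section 5 concludes.

## 2. Preliminaries

We work with bifunctions $f:C\times C\to\mathbb R$ under the following assumptions.

**Assumption 1.** *For all $x,y,z\in C$, we have $f(x,x)=0$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$.*

**Assumption 2.** *$f$ is monotone, that is, $m_f(x,y):=-f(x,y)-f(y,x)\ge0$ for all $x,y\in C$.*

**Assumption 3.** *$f$ is angle-bounded with constant $\kappa\ge0$, that is, for all $x,y,z\in C$,*
$$f(x,y)+f(y,z)+f(z,x)\le\kappa\big(m_f(x,y)+m_f(y,z)+m_f(z,x)\big).$$

**Remark 1.** Assumption 3 is a symmetrized bifunction version of the angle-boundedness of Brézis and Browder [20]. It holds with $\kappa=0$ for $f(x,y)=\varphi(y)-\varphi(x)$, and it is unaffected by adding such a term.

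If $B$ is linear and monotone, and for some $a\ge1$
$$|\langle Bh,k\rangle-\langle Bk,h\rangle|\le a\big(\langle Bh,h\rangle+\langle Bk,k\rangle\big),\quad\forall h,k,\tag{5}$$
then $\langle Bx,y-x\rangle$ satisfies Assumption 3 with $\kappa=(a-1)/2$. This follows by splitting $B$ into its symmetric and skew parts. It covers the Nash–Cournot bifunctions $\langle P_1x+Q_1y,y-x\rangle$ of [5], with $Q_1$ symmetric positive semidefinite, whenever $B=P_1-Q_1$ is symmetric positive semidefinite or has positive definite symmetric part.

**Lemma 1** ([1,21]). *Under Assumptions 1 and 2, problem (1) has a unique solution for every $x\in H$ and $\lambda>0$.*

A *proximal mapping* is an operator $(I+\partial\varphi)^{-1}$, with $\varphi$ proper, convex and lower semicontinuous. Metric projections are proximal mappings.

For a nonexpansive $T:H\to H$, put
$$D_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2\ge0.$$
Operators act componentwise on triples $\mathbf x=(x^1,x^2,x^3)\in H^3$. We write
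$$|\mathbf x|^2=\sum_{i<j}\|x^i-x^j\|^2,\qquad D_T(\mathbf x)=\sum_{i<j}D_T(x^i,x^j),$$
and, with indices taken modulo 3,
$$[\mathbf x,\mathbf y]=\sum_{i=1}^3\big(\langle x^i,y^{i+1}\rangle-\langle x^{i+1},y^i\rangle\big)=\langle x^2-x^1,y^3-y^1\rangle-\langle x^3-x^1,y^2-y^1\rangle .$$
This bracket is bilinear and antisymmetric, and $|[\mathbf x,\mathbf y]|\le|\mathbf x||\mathbf y|$.

**Definition 1.** *Let $\alpha\ge1$ and $K\ge0$. A nonexpansive operator $T:H\to H$ is $(\alpha,K)$-sectorial if*
$$\|(x-Tx)-(y-Ty)\|^2\le\alpha D_T(x,y),\quad\forall x,y\in H,\tag{6}$$
$$|[\mathbf x,T\mathbf x]|\le K D_T(\mathbf x),\quad\forall\mathbf x\in H^3.\tag{7}$$
*It is sectorial if this holds for some $\alpha$ and $K$.*

The operators satisfying (6) for some $\alpha$ are exactly the averaged ones. Condition (7) bounds a discrete circulation around a triangle by the amount by which $T$ shortens its sides.

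**Lemma 2.** *Under Assumptions 1–3, $J_{\lambda f}$ is $(1,\kappa+\frac12)$-sectorial. Every proximal mapping is $(1,\frac12)$-sectorial.*

**Proof.** Let $J=J_{\lambda f}$, $\mathbf y=J\mathbf x$ and $\mathbf d=\mathbf x-\mathbf y$. By (1),
$$b_{ij}:=\langle d^i,y^j-y^i\rangle\le\lambda f(y^i,y^j).$$
Hence
$$E_{ij}:=\langle d^i-d^j,y^i-y^j\rangle=-b_{ij}-b_{ji}\ge\lambda m_f(y^i,y^j)\ge0.$$
Since $D_J(x^i,x^j)=2E_{ij}+\|d^i-d^j\|^2$, condition (6) holds with $\alpha=1$.

Put $E=\sum_{i<j}E_{ij}$, $c_+=b_{12}+b_{23}+b_{31}$ and $c_-=b_{21}+b_{32}+b_{13}$. Then $c_++c_-=-E$, and Assumption 3 gives $c_\pm\le\kappa E$. Therefore
$$|[\mathbf x,\mathbf y]|=|[\mathbf d,\mathbf y]|=|c_+-c_-|\le(2\kappa+1)E\le(\kappa+\tfrac12)D_J(\mathbf x).$$
For a proximal mapping, $b_{ij}\le\varphi(y^j)-\varphi(y^i)$, so the same argument applies with $\kappa=0$. □

**Lemma 3.**

*(i) If $T_i$ is $(\alpha_i,K_i)$-sectorial for $1\le i\le m$, then $T=T_m\cdots T_1$ is $(\alpha,\max_iK_i+\alpha/2)$-sectorial, where $\alpha=\sum_i\alpha_i$.*

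*(ii) If $S:H_2\to H_2$ is $(\alpha,K)$-sectorial, $\eta>0$ and $\eta\|A\|^2\le1$, then $S_A=I-\eta A^*(I-S)A$ is $(\alpha,K)$-sectorial, and $D_{S_A}(x,y)\ge\eta D_S(Ax,Ay)$.*

*(iii) Convex combinations and Cartesian products of $(\alpha,K)$-sectorial operators are $(\alpha,K)$-sectorial.*

**Proof.** (i) Let $\mathbf x_0=\mathbf x$, $\mathbf x_i=T_i\mathbf x_{i-1}$ and $\mathbf d_i=\mathbf x_{i-1}-\mathbf x_i$. Then $D_T(\mathbf x)=\sum_iD_{T_i}(\mathbf x_{i-1})$. By (6) and the Cauchy–Schwarz inequality,
$$\Big(\sum_i|\mathbf d_i|\Big)^2\le\alpha D_T(\mathbf x).$$
The same argument for pairs proves (6) for $T$. Since $\mathbf x=\mathbf x_{i-1}+\sum_{j<i}\mathbf d_j$, we have
$$[\mathbf x,T\mathbf x]=-\sum_i[\mathbf x,\mathbf d_i]=\sum_i[\mathbf x_{i-1},\mathbf x_i]-\sum_{j<i}[\mathbf d_j,\mathbf d_i].$$
The last two sums are bounded in absolute value by $(\max_iK_i)D_T(\mathbf x)$ and $\frac\alpha2D_T(\mathbf x)$, respectively.

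(ii) With $q=(I-S)Ax-(I-S)Ay$, we have
$$D_{S_A}(x,y)=2\eta\langle A(x-y),q\rangle-\eta^2\|A^*q\|^2\ge\eta D_S(Ax,Ay).$$
Now use $\|\eta A^*q\|^2\le\eta\|q\|^2$ and $[\mathbf x,S_A\mathbf x]=\eta[A\mathbf x,SA\mathbf x]$.

(iii) The left sides of (6) and (7) are convex in $T$, whereas $D_T$ is concave in $T$. Squared norms, brackets and $D_T$ are additive over Cartesian products. □

## 3. Main Results

### 3.1. A Nonlinear Ritt Estimate

**Theorem 1.** *Let $T$ be $(\alpha,K)$-sectorial, let $x_{k+1}=Tx_k$ for $k\ge0$, and put $M=\lceil32K+4\alpha\rceil+1$.*

*(i) For every $N\ge1$,*
$$\|x_{N+1}-x_N\|\le\frac{11M}{N}\max_{k\le N}\|x_k-x_0\|.$$

*(ii) If $Tp=p$, then*
$$\sum_{k\ge1}k\|x_{k+1}-x_k\|^2\le2M^2\|x_0-p\|^2.$$
*In particular, $\|x_{N+1}-x_N\|\le2M\|x_0-p\|/N$ and $\|x_{N+1}-x_N\|=o(1/N)$.*

The proof compares a piece of the orbit with the chord joining its ends. We fill the resulting polygon with triangles and apply (7) to each. The errors telescope when the polygon is moved along the orbit.

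**Proof.** Write $G=I-T$, $D=D_T$ and $s_k=\|Gx_k\|$. The sequence $\{s_k\}$ is nonincreasing. Define
$$W(x,y)=\langle Gx+Gy,x-y\rangle .$$
This function is antisymmetric, and its cyclic sum over a triple $\mathbf x$ equals $-[\mathbf x,T\mathbf x]$. Thus (7) gives
$$W(x,y)+W(y,z)\le W(x,z)+K\big(D(x,y)+D(y,z)+D(x,z)\big).\tag{8}$$
Moreover, by (6),
$$W(x_k,x_{k+1})=\tfrac12\big(3s_k^2+s_{k+1}^2-\|Gx_k-Gx_{k+1}\|^2\big)\ge2s_{k+1}^2-\tfrac\alpha2D(x_k,x_{k+1}).\tag{9}$$

Let $L=2^j$ with $j\ge0$. Bisect the index interval $[k,k+L]$ repeatedly, and apply (8) at each bisection. Each chord occurs in at most two triangles, so
$$\sum_{i=0}^{L-1}W(x_{k+i},x_{k+i+1})\le B_k+2K\sum_{\ell\in\{1,2,4,\dots,L\}}\ \sum_{i=0}^{L/\ell-1}D(x_{k+i\ell},x_{k+(i+1)\ell}),\tag{10}$$
where $B_k=W(x_k,x_{k+L})$.

The longest chord has been used at most once. If $Tp=p$, we may therefore apply (8) once more, to $(x_k,x_{k+L},p)$. Since
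$$0\le W(x,p)=\tfrac12\big(D(x,p)+\|Gx\|^2\big)\le\alpha D(x,p),$$
inequality (10) then also holds with
$$B_k=(\alpha+K)D(x_k,p)+KD(x_{k+L},p).\tag{11}$$

Put $q=M-1\ge32K+4\alpha$, and sum (10) over the $qL$ indices $ML\le k<2ML-L$. For fixed $i$ and $\ell$, telescoping gives
$$\sum_kD(x_{k+i\ell},x_{k+(i+1)\ell})\le\|x_{ML+i\ell}-x_{ML+(i+1)\ell}\|^2\le\ell^2s_{ML}^2 .$$
Also, $\sum_\ell(L/\ell)\ell^2\le2L^2$. Using (9), we obtain
$$2qL^2s_{2ML}^2\le\sum_kB_k+\Big(4KL^2+\frac{\alpha L}2\Big)s_{ML}^2\le\sum_kB_k+\frac q8L^2s_{ML}^2 .$$
In terms of $y_j=2^js_{M2^j}$, this reads
$$y_{j+1}^2\le\frac14y_j^2+\frac2q\sum_kB_k.\tag{12}$$

(i) Let $\rho=\max_{k\le N}\|x_k-x_0\|$. For $N<M$, the claim follows from $s_N\le s_0\le\rho$.

If $L\le N$, nonexpansivity gives
$$W(x_k,x_{k+L})\le2s_{ML}\|x_0-x_L\|\le2s_{ML}\rho$$
for $k\ge ML$. Hence (12) yields $y_{j+1}^2\le y_j^2/4+4\rho y_j$. Since $y_0\le\rho$, induction shows that $y_j\le16\rho/3$ whenever $2^j\le N$. For $M2^j\le N<M2^{j+1}$, we conclude that $s_N\le2^{-j}y_j\le32M\rho/(3N)$.

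(ii) Let $r_k=\|x_k-p\|^2$. By (11), (12) and $\alpha+2K\le q/4$,
$$y_{j+1}^2\le\tfrac14y_j^2+\tfrac12\big(r_{M2^j}-r_{M2^{j+1}}\big).$$
By (6), $\sum_{k<M}s_k^2\le\alpha(r_0-r_M)$, so $y_0^2\le(r_0-r_M)/4$. Summation gives $\sum_jy_j^2\le\frac23r_0$. Consequently,
$$\sum_kks_k^2\le M\alpha r_0+\frac32M^2\sum_jy_j^2\le2M^2r_0 .$$
The last two assertions follow because $\{s_k\}$ is nonincreasing. □

### 3.2. Characterization of Sectorial Operators

We next show that condition (7) can be checked locally, and that it is necessary if the rate is to survive composition.

**Theorem 2.** *Let $T:H\to H$ be averaged and $G=I-T$. The following are equivalent.*

*(a) $T$ is sectorial.*

*(b) There is $a\ge1$ such that, for every $x\in H$ and every linear $L:\mathbb R^2\to H$, the planar field $\Phi(t)=L^*G(x+Lt)$ satisfies $|\operatorname{curl}\Phi|\le a\operatorname{div}\Phi$ wherever it is differentiable.*

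*(c) There is $c>0$ such that, for every proximal mapping $P$ of $H\times H$ and every fixed point $p$ of $S=P\circ(T\times T)$,*
$$\|S^{N+1}y-S^Ny\|\le\frac cN\|y-p\|,\quad\forall y\in H\times H,\ N\ge1.$$

**Proof.** (a)⇒(c). This follows from Lemmas 2 and 3 and Theorem 1.

(c)⇒(b). After changing $x$, we may assume that the point of differentiability is $0$. Let $h=L(1,0)$, $k=L(0,1)$ and $\nu=\|h\|^2+\|k\|^2$. We may assume $\nu>0$.

The vectors $(h,k)$ and $(-k,h)$ are orthogonal and have squared norm $\nu$. Consider the plane
$$\Pi=\{(x,x)+u(h,k)+u'(-k,h):u,u'\in\mathbb R\},$$
and put $Py=P_\Pi(y+(Gx,Gx))$. This is the proximal mapping of the indicator of $\Pi$ plus a linear function. The corresponding $S$ maps $\Pi$ into itself and fixes $(x,x)$.

With $(\Psi_1,\Psi_2)=\Phi-\Phi(0)$, the action of $S$ on $\Pi$ is
$$u\mapsto u-\frac{\Psi_1(u,-u')+\Psi_2(u',u)}\nu,\qquad u'\mapsto u'-\frac{\Psi_1(u',u)-\Psi_2(u,-u')}\nu .$$
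In the coordinate $u+iu'$, its derivative at $0$ is multiplication by
$$\zeta=1-\nu^{-1}\big(\operatorname{div}\Phi(0)-i\operatorname{curl}\Phi(0)\big).$$
Nonexpansivity gives $|\zeta|\le1$. Letting $y\to(x,x)$ in $\Pi$, we deduce from (c) that $|\zeta|^N|1-\zeta|\le c/N$ for every $N$.

It follows that $|1-\zeta|\le a(1-|\zeta|)$ with $a=\max\{3,8c\}$. This is immediate if $|\zeta|\le1/2$ or $|\zeta|=1$. Otherwise, take $N=\lfloor1/(2(1-|\zeta|))\rfloor$, for which $|\zeta|^N\ge1/2$. Hence $|\operatorname{Im}\zeta|\le a(1-\operatorname{Re}\zeta)$, which is (b).

(b)⇒(a). Fix $\mathbf x\in H^3$. Let $t^1,t^2,t^3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$, and choose $x$ and $L$ with $x+Lt^i=x^i$. The field $\Phi$ is monotone and Lipschitz continuous.

Write the affine interpolant of $\Phi$ at the three vertices as $b+\Sigma t+\omega Jt$, where $\Sigma$ is symmetric and $J$ is the rotation through $\pi/2$. Then
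$$|[\mathbf x,T\mathbf x]|=|[\mathbf t,\Phi\mathbf t]|=|\omega|\,|[\mathbf t,J\mathbf t]|=3\sqrt3\,|\omega|.\tag{13}$$
By monotonicity and (6),
$$0\le\langle\Sigma(t^i-t^j),t^i-t^j\rangle=\langle Gx^i-Gx^j,x^i-x^j\rangle\le\alpha D_T(x^i,x^j).$$
These three numbers determine $\Sigma$ linearly. Thus $\|\Sigma\|\le c_0\alpha D_T(\mathbf x)$ for an absolute constant $c_0$.

The field $\Xi(t)=\Phi(t)-b-\omega Jt$ is monotone, and $\Xi(t^i)=\Sigma t^i$. Given $\|t\|\le1/4$, choose $i$ with $\langle\Xi(t),t^i\rangle\ge\|\Xi(t)\|/2$. Then
$$\tfrac14\|\Xi(t)\|\le\langle\Xi(t),t^i-t\rangle\le\langle\Sigma t^i,t^i-t\rangle\le\tfrac54\|\Sigma\|.$$

By (b) and Rademacher's theorem, $|2\omega+\operatorname{curl}\Xi|\le a\operatorname{div}\Xi$ almost everywhere. Integrating over the disc of radius $r=1/4$ and applying Green's formula gives
$$2|\omega|\pi r^2\le(1+a)\,2\pi r\cdot5\|\Sigma\|.$$
Therefore $|\omega|\le20(1+a)c_0\alpha D_T(\mathbf x)$. Together with (13), this proves (7). □

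**Remark 2.** If $T$ is differentiable, (b) says that the operators $B=I-T'(x)$ satisfy (5) with a common constant. Equivalently, their complex numerical ranges lie in one sector of half-angle less than $\pi/2$. Thus, for averaged operators, the numerical range criterion of the linear theory [12,13] remains valid when it is imposed on the derivative at each point.

### 3.3. Inertial Proximal Method for Split Equilibrium Problems

We now return to problem (2).

---

**Algorithm 1: Inertial Proximal Method**

**Initialization.** Fix $\lambda,\mu,\eta>0$ with $\eta\|A\|^2\le1$, and a summable sequence $\{\epsilon_k\}\subset[0,\infty)$. Take $x_0,x_1\in C$ and $k=1$.

**Step 1.** Select $\theta_k\ge0$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$, and set $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** Compute $z_k=J_{\lambda f}w_k$ and $v_k=J_{\mu g}Az_k$.

**Step 3.** Set $x_{k+1}=P_C(z_k+\eta A^*(v_k-Az_k))$, increase $k$ by one, and return to Step 1.

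---

**Remark 3.** For $\theta_k=0$, this is method (3). For split minimization problems, where $f(x,y)=\varphi(y)-\varphi(x)$ and $g(u,v)=\psi(v)-\psi(u)$, each extragradient step equals a resolvent. In that case, Algorithm 1 contains the constant-step versions of the method of [4] for (2) and of the Inertial Extragradient Method of [5].

Let $T$ denote the operator $w_k\mapsto x_{k+1}$. Every point of $\Omega$ is fixed by $T$. If $C$ is bounded, the Browder–Göhde–Kirk theorem provides a fixed point even when $\Omega$ is empty.

**Theorem 3.** *Let $f$ and $g$ satisfy Assumptions 1–3 with constant $\kappa$, and let $Tp=p$. Put*
$$M=\lceil32\kappa\rceil+77,\qquad R=\|x_1-p\|+\sum_{k\ge1}\epsilon_k,\qquad\tau_N=\sum_{k=\lceil N/2\rceil}^N\epsilon_k .$$
*Then, for every $N\ge2$, Algorithm 1 satisfies*
$$\|x_{N+1}-x_N\|\le\frac{6MR}N+2\tau_N.$$
*If $p\in\Omega$, then also*
$$\|w_N-z_N\|^2+\eta\|Az_N-v_N\|^2\le\frac{12MR^2}N+4R\tau_N .$$
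*Both right sides are $O(1/N)$ when $\epsilon_k=O(k^{-2})$, as in the experiments of [5].*

**Proof.** By Lemmas 2 and 3, $T=P_C\circ(J_{\mu g})_A\circ J_{\lambda f}$ is $(3,\kappa+2)$-sectorial. Since $\|w_k-x_k\|\le\epsilon_k$, all $x_k$ and $w_k$ with $k\ge1$ lie within distance $R$ of $p$.

Let $n=\lceil N/2\rceil$ and $y=T^{N-n}x_n$. As $N-n\ge N/3$, Theorem 1 gives $\|y-Ty\|\le6MR/N$. By nonexpansivity, each of $\|x_N-y\|$, $\|w_N-y\|$ and $\|x_{N+1}-Ty\|$ is at most $\tau_N$. Hence both $\|x_N-x_{N+1}\|$ and $\|w_N-x_{N+1}\|$ are at most $6MR/N+2\tau_N$.

If $p\in\Omega$, then $J_{\lambda f}p=p$ and $J_{\mu g}Ap=Ap$. Lemmas 2 and 3(ii) give
$$\|w_N-z_N\|^2+\eta\|Az_N-v_N\|^2\le D_T(w_N,p)\le2R\|w_N-x_{N+1}\|.$$
The second estimate follows. □

### 3.4. Cyclic Projections and Proximal Mappings

Theorem 1 applies to every operator built from proximal mappings by the operations of Lemma 3. For a plain cycle, function values give a direct argument with much better constants.

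**Theorem 4.** *Let $P_i=(I+\partial\varphi_i)^{-1}$, $1\le i\le m$, be proximal mappings. Let $x_{k+1}=P_m\cdots P_1x_k$ and $N\ge1$.*

*(i) If $p$ is a fixed point of $P_m\cdots P_1$, then*
$$\|x_{N+1}-x_N\|\le\frac{m\|x_0-p\|}N .$$

*(ii) If $p$ is a common fixed point of $P_1,\dots,P_m$, then*
$$\max_i\|x_N-P_ix_N\|\le\frac{\sqrt2\,m\|x_0-p\|}{\sqrt N}.$$

*(iii) If $P_i=P_{C_i}$ for arbitrary nonempty closed convex sets $C_i$, then*
$$\|x_{N+1}-x_N\|\le\frac{2m}{\sqrt N}\Big(\sum_i\operatorname{dist}(x_0,C_i)^2\Big)^{1/2}.$$

**Proof.** Put $s_k=\|x_k-x_{k+1}\|$, $x_{k,0}=x_k$ and $x_{k,i}=P_ix_{k,i-1}$. Then
$$d_{k,i}:=x_{k,i-1}-x_{k,i}\in\partial\varphi_i(x_{k,i}).$$
In cases (i) and (ii), let $p_i$ and $d_i^*$ be the corresponding vectors for the cycle starting at $p$, and set
$$\psi_i(y)=\varphi_i(y)-\varphi_i(p_i)-\langle d_i^*,y-p_i\rangle .$$
In case (iii), let $d_i^*=0$ and let $\psi_i$ be the indicator of $C_i$.

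In all cases, $\psi_i\ge0$ and $\sum_id_i^*=0$. The vectors $b_{k,i}=d_{k,i}-d_i^*$ belong to $\partial\psi_i(x_{k,i})$ and sum to $x_k-x_{k+1}$. Define
$$F_k=\sum_i\psi_i(x_{k,i}),\qquad e_k=\sum_i\|b_{k,i}\|^2 .$$

Firm nonexpansivity, applied along two consecutive cycles, gives
$$\sum_i\|b_{k,i}-b_{k-1,i}\|^2\le s_{k-1}^2-s_k^2 .$$
We also have
$$x_{k,i}-x_{k-1,i}=x_{k+1}-x_k+\sum_{j>i}(b_{k,j}-b_{k-1,j}).$$
The subgradient and Cauchy–Schwarz inequalities therefore yield
$$F_k-F_{k-1}+s_k^2\le\sum_{i<j}\langle b_{k,i},b_{k,j}-b_{k-1,j}\rangle\le\frac m{\sqrt2}\sqrt{e_k(s_{k-1}^2-s_k^2)} .$$
Multiplying by $k$ and using Young's inequality, we get
$$k(F_k-F_{k-1})+ks_k^2\le\frac{m^2}2e_k+\frac{k^2}4(s_{k-1}^2-s_k^2).$$
Summation by parts over $1\le k\le N$ gives
$$\sum_{k=1}^N\frac{2k-1}4s_k^2+\frac{(N+1)^2}4s_N^2\le\frac{s_0^2}4+\sum_{k=0}^{N-1}F_k+\frac{m^2}2\sum_{k=1}^Ne_k .$$
Since $s_k\ge s_N$ for $k\le N$ and $s_0^2\le me_0$, it follows that
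$$N(N+1)s_N^2\le m^2\sum_{k=0}^N(2F_k+e_k).\tag{14}$$

(i) We have $x_{k,i-1}-p_{i-1}=x_{k,i}-p_i+b_{k,i}$ and $\langle b_{k,i},x_{k,i}-p_i\rangle\ge\psi_i(x_{k,i})$. Taking squared norms and summing over $i$ gives
$$2F_k+e_k\le\|x_k-p\|^2-\|x_{k+1}-p\|^2.\tag{15}$$
Insert this into (14).

(ii) Here $d_i^*=0$. Since $I-P_i$ is nonexpansive,
$$\|x_N-P_ix_N\|\le\sum_{j\le i}\|d_{N,j}\|\le\sqrt{me_N}.$$
By (15), $e_N\le2\|x_0-p\|s_N$. Now apply (i).

(iii) Let $\delta_i=\operatorname{dist}(x_0,C_i)$. The projection inequality gives $\langle d_{k,i},x_{k,i}-x_0\rangle\ge-\delta_i\|d_{k,i}\|$. Hence
$$\|x_{k,i-1}-x_0\|^2\ge\|x_{k,i}-x_0\|^2+\tfrac12\|d_{k,i}\|^2-2\delta_i^2 .$$
Summation yields $\sum_{k=0}^Ne_k\le4(N+1)\sum_i\delta_i^2$. Since $F_k=0$, the claim follows from (14). □

## 4. Examples

This section shows that the orders obtained above cannot be improved. Complex spaces are regarded as real Hilbert spaces.

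**Example 1.** Fix $N\ge2$. Take $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $f=g=0$, $\eta=1$ and $A=N^{-1/2}$. Then $Tx=(1-1/N)x$ and $\Omega=\{0\}$. Without inertia,
$$|x_{N+1}-x_N|\ge\frac{|x_1|}{eN},\qquad|Az_N-v_N|\ge\frac{|x_1|}{e\sqrt N}.$$
Inertia changes each iterate by at most $\sum_k\epsilon_k$. For large $|x_1|$, both bounds therefore persist up to a factor of two. Thus no admissible choice of $\theta_k$ improves the worst-case orders in Theorem 3.

**Example 2.** Let $1\le a\le\sqrt N$, $H_1=H_2=C=Q=\mathbb C$, $g=0$ and $\lambda=1$. Take $f(x,y)=\langle Bx,y-x\rangle$ with $B=(1+ia)/N$. Then $\kappa=(a-1)/2$, $T=(1+B)^{-1}$ and $|1+B|^2\le1+4/N$. Hence
$$|T^{N+1}x-T^Nx|\ge e^{-4}\,a|x|/N .$$
The linear dependence on $\kappa$ in the step bound is therefore necessary. The choice $a=\sqrt N$ shows that monotonicity alone gives no uniform bound of order $1/N$.

For intersecting sets, the step and the distances in (4) are trivially at most $2\|x_0-p\|$, where $p$ is a common point. The next result thus matches Theorem 4(i) and (ii) for all $m\ge2$ and $N\ge1$.

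**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$ and $N\ge1$, each of the inequalities*
$$\|x_{N+1}-x_N\|\ge c\min\Big\{1,\frac mN\Big\},\qquad\frac1m\sum_{i=1}^m\operatorname{dist}(x_N,C_i)^2\ge c\min\Big\{1,\frac{m^2}N\Big\}$$
*holds for method (4) with suitable subspaces $C_1,\dots,C_m$ of a finite-dimensional space and a unit vector $x_0$.*

**Proof.** We may use fewer than $m$ subspaces and repeat the last one.

For $m<12$, take two lines in $\mathbb R^2$ at an angle $\phi$ with $\sin^2\phi=1/(N+1)$, and start on the second. Then $\|x_N\|=\cos^{2N}\phi\ge1/e$. The step has length $\|x_N\|\sin^2\phi$, and the distance to the first line is $\|x_N\|\sin\phi$. This proves both claims.

From now on, let $m\ge12$ and $n=\lfloor m/3\rfloor$, so that $n\ge\max\{4,m/4\}$. Inner products in the rest of the proof are complex.

*A nearly isometric loop.* Let $0\le\theta\le1$, $\zeta=e^{2\pi i/n}$ and $s\in[0,1]$. Consider the unit vectors
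$$u_j=(\sqrt{1-s},\sqrt s\,\zeta^{-j})\in\mathbb C^2 .$$
Such loops are related to the numerical range computation in [16]. Projecting successively onto $\mathbb Cu_1,\dots,\mathbb Cu_n$ multiplies $u_0=u_n$ by $z^n$, where $z=1-s+s\zeta$.

Choose $s$ so that $\arg z=\theta/n$. Since $z$ lies on the chord from $1$ to $\zeta$,
$$|z|=\frac{\cos(\pi/n)}{\cos((\pi-\theta)/n)}\ge\exp\Big(-\frac\theta n\tan\frac\pi n\Big)\ge e^{-4\theta/n^2}.$$
Negative $\theta$ is handled by conjugation. After a unitary change of coordinates, for every $|\theta|\le1$ we obtain $n$ complex lines, the last being $\mathbb C\times\{0\}$, whose cycle acts on that last line as multiplication by
$$re^{i\theta},\qquad e^{-4|\theta|/n}\le r\le1.\tag{16}$$
For $\theta=\min\{1,n/N\}$, the $N$-th step from $(1,0)$ has length at least $e^{-4}\sin\theta$. This proves the first inequality.

*A slow unitary motion.* For the second inequality, we move $x_0$ slowly so that, only near time $N$, it reaches a direction that is far from many of the subspaces.

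Put $b=\frac1{16}\min\{1/n,n/N\}$. The triangular probability density on $[-b,b]$ has characteristic function
$$\chi(k)=\Big(\frac{\sin(bk/2)}{bk/2}\Big)^2\le\min\Big\{1,\frac4{b^2k^2}\Big\}.$$
Thus $\sum_{k\ge0}\chi(k)\le1+4/b<5/b$. Approximating this density by a finitely supported probability measure, we find $U=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d})$ with $|\theta_l|\le b$, and a unit vector $h\in\mathbb C^d$, such that
$$\sum_{k=0}^{N-1}|\langle U^kh,h\rangle|\le5/b.\tag{17}$$

*The subspaces.* Work in $\mathbb C^d\times\mathbb C^d\times\mathbb C$. Identify the first factor with a subspace $X$, and put $h'=(0,0,1)$.

For the first $n$ subspaces, take the direct sums of the lines in (16) for $\theta_1,\dots,\theta_d$. Their cycle acts on $X$ as an operator $V$ with $\|V-U\|\le4b/n$.

Let $\phi=\sqrt{b/(20n)}$. For the next $2n$ subspaces, take
$$Y_j=(X\cap h^\perp)\oplus\mathbb C\big(\cos(j\phi)h+\sin(j\phi)h'\big),\qquad j=1,\dots,n,n-1,\dots,0 .$$
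Their cycle acts on $X$ as $I-\beta\langle\cdot,h\rangle h$, where $\beta=1-\cos^{2n}\phi\le n\phi^2=b/20$.

The full cycle $T$ is nonexpansive. For unit $y\in X$, it satisfies
$$\|Ty-Uy\|\le4b/n+\beta|\langle Uy,h\rangle| .$$
Take $x_0=U^{-N}h$. Telescoping $T^N-U^N$ and using (17), we obtain
$$\|x_N-h\|\le\frac{4bN}n+\frac{5\beta}b\le\frac12 .$$
Hence $\operatorname{dist}(x_N,Y_j)=|\langle x_N,h\rangle|\sin(j\phi)\ge n\phi/8$ for $n/2\le j\le n$. There are at least $m/8$ such indices, and $n\phi=\min\{1,n/\sqrt N\}/\sqrt{320}$. The second inequality follows. □

**Remark 4.** In the two-line example, $\operatorname{dist}(x_0,C_1)=\sin\phi$. It therefore also shows that the exponent $1/2$ in the uniform bound of Theorem 4(iii) is optimal.

## 5. Conclusions

We have extended the $O(1/N)$ step estimate for products of linear projections to nonlinear sectorial operators with a fixed point. Among averaged operators, these are exactly the ones for which the estimate is stable in the sense of Theorem 2. The results give sharp last-iterate rates for the proximal method on angle-bounded split equilibrium problems. They also determine the worst case of cyclic projections onto intersecting convex sets, in both the number of sets and the number of cycles.

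The analysis requires constant step sizes and nonexpansive operators. Extragradient steps can be expansive [7], so the extragradient method of [5] is covered only for split minimization problems. General monotone and pseudomonotone bifunctions lie outside the scope of Theorem 3.
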